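# Exact Pointing Direction Tracking and Spin Keeping for a Rigid Body with a Weak or Missing Control Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**—A rigid body must follow a moving pointing direction exactly while its spin stays in a band around a nonzero set point. The control moment about one body axis is weak or missing, and the command is known $T$ time units ahead. The body is assumed known and nonplanar, the initial state may be chosen, and commands are limited only by a sufficiently small speed bound. Under these assumptions all inertias and all missing axes are classified. Two moments can suffice with finite preview only if the body is dynamically symmetric about the missing axis. With unlimited preview they suffice in exactly two further families: the missing axis is the pointing axis, or it is a suitably placed Hess axis. When the weak axis is the pointing axis and is not a Hess axis, the least worst-case moment about it is of order $1/T$. This order is exact for a nonprincipal axis, and exact up to a factor $\sqrt{\log T}$ for a principal one.

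## I. INTRODUCTION

Tilting rotors, scanning instruments and thermally rolled spacecraft have to aim a body axis while turning about it. Ramp and Papadopoulos [1], [2] treated this pointing direction and angular velocity (PDAV) task on the two-sphere, using three control moments. The third moment is used even when the desired spin is constant. Slewing a principal axis at speed $\delta$ produces a gyroscopic moment of up to $|J_1-J_2|\delta^2/2$ about that axis, and their law cancels it. This paper asks how much of the third moment the task requires.

Controllability with fewer than three moments was settled in [3]. Two-moment pointing laws appear in [4]–[6], but they do not address keeping the spin of an asymmetric body near a set point under a moving command. Oscillatory inputs give approximate tracking for underactuated mechanical systems, with velocity errors that do not become small [7]. Stable inversion gives exact tracking with bounded internal motion when the internal dynamics are hyperbolic [8], and the influence of the distant future then decays exponentially [9]. That theory does not apply here, since the internal motion is a forced rotor with no hyperbolic structure when the command is at rest.

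Two results are proved, for the planning problem defined in Sec. II-A.

- Proposition 1 determines, for every nonplanar body and every missing axis, whether two moments can execute all sufficiently slow commands, with finite or with unlimited preview.
- Proposition 2 shows that preview replaces the spin moment at the rate $1/T$, unless the pointing axis is a Hess axis. For a principal axis the lower bound loses a factor $\sqrt{\log T}$.

Several known ideas are used. Velocity bounds for action minimizers come from Aubry–Mather theory [10]. Minimizers under aperiodic forcing are used in [11] and, for Whitney's pendulum problem, in [12]. The distance penalty of Sec. III-A is in the spirit of [13]. The lower bounds use capture into resonance, Kapitza's effective potential [14] and Neishtadt's averaging theorem [15]. To our knowledge the classification, the finite-preview construction and the matching lower bound are new.

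## II. KINETICS

### A. Tracking Task

The attitude $Q\in SO(3)$ and the body angular velocity $\omega$ obey

$$\dot Q=Q\omega^\times,\qquad J\dot\omega=J\omega\times\omega+u. \tag{1}$$

The pointing direction is $Qe_3$ and the spin is $\omega_3$. The inertia $J$ need not be diagonal. The body is nonplanar, meaning that $E=\tfrac12(\operatorname{tr}J)I-J$ is positive definite. A body-fixed unit vector $n$ is the *weak axis*, and $u_n=n^Tu$. The other two components of $u$ are unconstrained.

A *command* is a smooth curve $q_d:[0,\infty)\to S^2$ with $|\dot q_d|\le\delta$. Fix a set point $\Omega$ and a tolerance $\beta$. A motion $(Q,\omega)$, with $\omega$ locally Lipschitz, *executes* $q_d$ if

$$Q(t)e_3=q_d(t),\qquad |\omega_3(t)-\Omega|\le\beta\qquad\text{for all }t\ge0. \tag{2}$$

A *planner with preview* $T$ assigns an executing motion to every command. For each $t\ge0$, commands that agree on $[0,t+T]$ must receive motions that agree on $[0,t]$. For $T=\infty$ there is no such restriction. The planner also chooses the initial state. Define

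$$\mu(T)=\inf_{\text{planners with preview }T}\ \sup_{q_d}\ \|u_n\|_\infty . \tag{3}$$

A deterministic controller with preview $T$ that achieves (2) for all commands defines a planner. Lower bounds on $\mu$ therefore apply to it.

### B. Roll Dynamics

Set

$$j=n^TJe_3,\qquad F(\omega)=n^T(J\omega\times\omega).$$

The axis $n$ is a *symmetry axis* if $F\equiv0$, that is, if $J$ is invariant under rotations about $n$. It is a *Hess axis* if $F$ vanishes on the plane $n^TJ\omega=0$, see [16]. Apart from symmetry axes, Hess axes exist only when the three principal moments are distinct, and there are then two. For these, if $j\ne0$, the condition $F(e_3)=0$ says that $e_3$ is perpendicular to the intermediate principal axis (see the Appendix).

Given a command, let $Q_d$ satisfy $Q_de_3=q_d$ and $\dot Q_d=Q_d\nu^\times$ with $\nu\perp e_3$. Take $Q_d(0)$ to be a fixed function of $q_d(0)$. Then $|\nu|=|\dot q_d|$, every smooth $\nu$ with $|\nu|\le\delta$ occurs, and the correspondence is causal.

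Identify $e_3^\perp$ with $\mathbb C$. Exact pointing means $Q=Q_d\exp(\phi e_3^\times)$ for a roll angle $\phi$, so that

$$\omega=\dot\phi\,e_3+w,\qquad w=e^{-i\phi}\nu,\qquad \frac{d}{dt}(n^TJ\omega)=F(\omega)+u_n. \tag{4}$$

Suppose $j\ne0$. Let $p=n^TJ\omega/j$ and $v=u_n/j$, and let $b$ be the projection of $Jn/j$ on $e_3^\perp$. Then $\omega=(p-b^Tw)e_3+w$, and expanding $F/j$ gives

$$\dot\phi=p-b^Tw,\qquad \dot p=\kappa p^2+p\,l^Tw+G(w)+v. \tag{5}$$

Here $\kappa=F(e_3)/j$, $l\in e_3^\perp$, and $G$ is a quadratic form that vanishes identically exactly when $n$ is a Hess axis. Conversely, each solution of (5) gives an exactly pointing motion, with $u$ read from (1). An executing motion has

$$p\in\mathcal B=\{p:\ |p-\Omega|\le\beta+|b|\delta\}.$$

If $\kappa=0$, the Appendix shows that

$$\operatorname{tr}G=-b^Tl,\qquad \partial_\phi(-b^Tw)+l^Tw=\frac2j\,(n\times e_3)^TEw. \tag{6}$$

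If also $b^Tl=0$, there are a unit vector $e_0\perp e_3$ and constants $a_1,a_2\in\mathbb R$, $g\in\mathbb C$ such that, with $S=e_0^Tw$,

$$\dot\phi=p+a_1S,\qquad \dot p=a_2\,pS_\phi+\operatorname{Re}(gw^2)+v. \tag{7}$$

The left side of the second identity in (6) is $(a_1+a_2)S_\phi$. Taking $w=n\times e_3$ and using $E>0$ gives

$$a_1+a_2=0\iff n=\pm e_3. \tag{8}$$

The form (7) holds in particular when $n=\pm e_3$: then $\kappa=0$, and $w=b$ in (6) gives $b^Tl=0$. By the first identity in (6), it also holds when $n$ is a Hess axis and $\kappa=0$.

### C. Relaxed Commands

A *relaxed command* is a pair of measurable functions $\nu,\zeta:[0,\infty)\to\mathbb C$ with $|\nu|+\sqrt2|\zeta|\le\delta$. Its *relaxed system* is (5) with $G(e^{-i\phi}\zeta)$ added to $\dot p$.

*Lemma 1:* Let $j\ne0$, and let a planner with preview $T$ satisfy $|v|\le\varepsilon$. Then every relaxed system has a solution with $p\in\mathcal B$ and $|v|\le\varepsilon$ for all time. For two relaxed commands that agree on $[0,t+T]$, the solutions can be chosen to agree on $[0,t]$. For relaxed commands that vanish on $[0,T]$, the initial state is the one assigned to $q_d\equiv e_3$.

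*Proof:* Extend $\nu,\zeta$ by zero to negative times. Mollify them with kernels that use only past values, obtaining $\nu_N,\zeta_N$. Apply the planner to the commands that start at $e_3$ and have rate $\nu_N+\sqrt2\,\zeta_N\cos Nt$.

As $N\to\infty$, these rates converge weak-* to $\nu$, and their tensor squares converge weak-* to $\nu\otimes\nu+\zeta\otimes\zeta$. The functions $(\phi,p)$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and $v$ converges weak-*. The limit solves the relaxed system. For two commands, use a common subsequence. ∎

## III. POINTING DIRECTION AND ANGULAR VELOCITY TRACKING WITH TWO MOMENTS

### A. Planning by Action Minimization

Action minimizers have bounded momentum. However, a minimizer can change abruptly when the horizon is extended, and replanning would then need an impulse. The next lemma shows that a penalty of size $1/T$ makes each new plan begin exactly along the old one.

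*Lemma 2:* Let $x\in\mathbb R/2\pi\mathbb Z$, and let $H=h(P)+PX(t,x)+V(t,x)$ be smooth, with

$$h(0)=h'(0)=0,\quad \tfrac12\le h''\le2,\quad |\partial_x^kX|\le\sigma,\quad |\partial_x^kV|\le\sigma^2\quad(k=0,1,2).$$

There is an absolute constant $K$ such that, for any prescribed $x(0)$, the system

$$\dot x=H_P,\qquad \dot P=-H_x+f \tag{9}$$

has solutions on $[0,\infty)$ with $|P|\le K\sigma$ of both the following kinds.

(i) A solution with $f\equiv0$.

(ii) For each $T\ge K/\sigma$, a solution with $|f|\le K\sigma/T$ whose restriction to $[0,t]$ depends only on $X,V$ on $[0,t+T]$.

*Proof:* Rescaling $t$ and $P$ reduces to $\sigma=1$. In this proof $c,C$ are absolute positive constants. Let $\ell$ be the Legendre transform of $h$, so that $\frac12\le\ell''\le2$. For circle-valued curves define

$$L=\ell(\dot x-X)-V,\qquad A_s^t(x)=\int_s^tL,\qquad P=\ell'(\dot x-X).$$

All minimizers below exist in $H^1$ by the direct method.

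*Boundedness:* Add to $L$ a penalty with values in $[0,\pi]$ that is $\varepsilon$-Lipschitz in $x$, where $\varepsilon\le1$. Consider a minimizer on an interval of length at least one. For every test function $\psi$,

$$\Big|\int(L_x\psi+P\dot\psi)\Big|\le\varepsilon\int|\psi|.$$

Thus (9) holds with $|f|\le\varepsilon$, and $|\dot P|\le|P|+2$.

On a unit interval every curve has action at least $-1$, and any two points can be joined at cost at most $C$. Hence $\int\ell\le C$ on each unit subinterval, and $|P|\le C$ somewhere in it. Gronwall's inequality gives $|P|\le C$ everywhere. A limit of unpenalized minimizers on $[0,N]$, as $N\to\infty$, proves (i).

*Replanning:* Let $R=T/2$ and $I_k=[kR,(k+1)R]$. Let $d$ be the distance on the circle. At time $kR$ we hold a plan $y$ that minimizes the unpenalized action on $I_k$, with fixed left end and free right end. For $k=0$, take such a minimizer from the prescribed $x(0)$.

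Choose, by a fixed rule, a minimizer $x$ of

$$A_{kR}^{(k+2)R}(x)+\varepsilon\int_{I_k}d(x,y),\qquad x(kR)=y(kR), \tag{10}$$

with free right end. Execute $x$ on $I_k$, and keep its restriction to $I_{k+1}$ as the next plan. This uses preview $T$, and the next plan again minimizes the unpenalized action.

It remains to prove that $x=y$ on $[kR,kR+1]$ when $\varepsilon R$ is a large enough absolute constant. The executed pieces then join with continuous $P$.

*Coincidence:* Shift time so that $k=0$, and set $D(t)=\varepsilon\int_0^td(x,y)$. Compare $x$ with the curve that follows $y$ until $R-1$, joins $x$ at time $R$, and then follows $x$. Since $A_0^R(y)\le A_0^R(x)$, this gives

$$D(R)\le C. \tag{11}$$

Now fix $t\in[1,R-1]$ and $\tau\in(0,1]$. Write $x(t)=y(t)+\Delta$ with $|\Delta|=d(x(t),y(t))$. Let $\psi$ be the tent function supported on $[t-\tau,t+1]$ with $\psi(t)=1$. Minimality of $x$ and of $y$ gives, respectively,

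$$A_0^t(x)+D(t)\le A_0^t(y+\Delta\psi)+\varepsilon|\Delta|\tau,$$

$$A_0^{t+1}(y)\le A_0^t(x)+A_t^{t+1}(y+\Delta\psi).$$

Add these inequalities. The first variation of the action at $y$ vanishes. Since $\dot y$ is bounded and $|\Delta|\le\pi$, the second-order remainder is at most $C\Delta^2\int_{t-\tau}^{t+1}(1+\dot\psi^2)$. Therefore

$$D(t)\le C\Delta^2/\tau+\varepsilon|\Delta|\tau. \tag{12}$$

Let $Z=D/\varepsilon^2$, so that $\dot Z=|\Delta|/\varepsilon$. Suppose $Z(1)>0$. Then (12) gives $\dot Z>0$ on $[1,R-1]$, and the choice $\tau=\min(1,\dot Z^{1/2})$ gives

$$\dot Z\ge c\min(Z^{1/2},Z^{2/3}).$$

Integrating and using (11),

$$c(R-2)\le2Z(R)^{1/2}+3Z(R)^{1/3}\le C/\varepsilon .$$

This is impossible if $\varepsilon=K/T$ with $K$ large. The condition $T\ge K$ ensures $\varepsilon\le1$ and $R\ge4$. Hence $D(1)=0$. ∎

### B. Classification

*Proposition 1:* For a nonplanar body, a weak axis $n$, and $0<\beta<|\Omega|$, there is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$.

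(a) If $j\ne0$ and $n$ is a symmetry axis, some planner without preview has $u_n\equiv0$.

(b) Suppose that $j\ne0$, that $n$ is not a symmetry axis, and that

$$n=\pm e_3\qquad\text{or}\qquad n\text{ is a Hess axis with }F(e_3)=0. \tag{13}$$

Then some planner with unlimited preview has $u_n\equiv0$. Moreover $\mu(T)>0$ for every finite $T$, and $\mu(T)=O(1/T)$ as $T\to\infty$.

(c) In every other case $\mu(\infty)>0$.

*Proof:* When $j\ne0$, take $\delta_0$ small enough that $0\notin\mathcal B$ and $|b|\delta_0\le\beta$. In case (a), the solution of (5) with $p\equiv\Omega$, $\phi(0)=0$ and $v=0$ is causal and satisfies (2).

*Construction in case (b):* Equation (7) applies. Put $x=\phi-\Omega t$ and $X=a_1S$.

Suppose $n=\pm e_3$, so that $a_2=-a_1$. Write $\operatorname{Re}(gw^2)=-\partial_\phi V_0$, with $V_0$ of zero mean in $\phi$. Then (7) is (9) with

$$P=p-\Omega,\qquad h=P^2/2,\qquad V=\Omega X+V_0,\qquad f=v. \tag{14}$$

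Suppose instead that $n$ is a Hess axis. Then $g=0$, and $a_2\ne0$ because $F\not\equiv0$. Near $p=\Omega$ define

$$\varrho(p)=(p/\Omega)^{-(a_1+a_2)/a_2},\qquad P=\int_\Omega^p\varrho .$$

Differentiation in $p$ shows that $a_2p\varrho=a_2\Omega-a_1P$. Thus (7) is (9) with

$$h'(P)=p-\Omega,\qquad V=-a_2\Omega S,\qquad f=\varrho v.$$

Since $h''(0)=1$, we can extend $h$ from a neighborhood of zero with $\frac12\le h''\le2$.

In both cases Lemma 2 applies with $\sigma=O(\sqrt\delta)$. For small $\delta$ its solutions stay where $h$ is unmodified, and $|\omega_3-\Omega|=O(\sqrt\delta)\le\beta$. This gives $u_n\equiv0$ for $T=\infty$, and $\mu(T)=O(1/T)$.

*Finite preview does not suffice in case (b):* Suppose $\mu(T)=0$ with $T<\infty$. Take planners whose bounds on $v$ tend to zero. A subsequence of the initial states they assign to $q_d\equiv e_3$ converges to some $(\phi_0,p_0)$. By continuous dependence, for every command that rests at $e_3$ on $[0,T]$, the solution of (5) from $(\phi_0,p_0)$ with $v=0$ stays in $\mathcal B$.

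There is $w_0$ with $|w_0|\le\delta$ and $p\,l^Tw_0+G(w_0)\ne0$ on $\mathcal B$. If $l\ne0$, take a small multiple of $l$. If $l=0$, use $G\not\equiv0$.

Prescribe a smooth $w(t)$, with $|w|\le\delta$, that vanishes on $[0,T]$ and equals $w_0$ after $T+1$. Solve (5) from $(\phi_0,p_0)$ with $v=0$, and set $\nu=e^{i\phi}w$. This command drives $p$ out of $\mathcal B$, a contradiction.

*Case (c) with $j=0$:* Here $Jn$ is a nonzero vector in $e_3^\perp$, and (4) gives $u_n=(Jn)^T\dot w-F(\omega)$. For $\nu=\delta e^{i\lambda t}$ we have $\dot w=i(\lambda-\dot\phi)w$. Along an executing motion, $\dot\phi$ and $F(\omega)$ are bounded independently of $\lambda$. For large $\lambda$ the vector $w$ takes every direction, so $\|u_n\|_\infty\to\infty$ as $\lambda\to\infty$. Hence $\mu(\infty)=\infty$.

*Case (c) with $j\ne0$:* Assume $\mu(\infty)=0$. We prove (13), which places the body in (a) or (b). By Lemma 1 and a further limit, every relaxed system has a solution with $v=0$ that stays in $\mathcal B$. The command $\nu=\zeta=0$ gives $\dot p=\kappa p^2$, so $\kappa=0$.

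Next take $\nu=\nu_0e^{i\lambda t}$ and $\zeta=\zeta_0e^{i\lambda t}$, with $\lambda\notin\mathcal B\cup\{0\}$ and with $r=|\nu_0|$ and $|\zeta_0|$ small. The angle $\chi=\phi-\lambda t$ is monotone and unbounded. With $w=\nu_0e^{-i\chi}$,

$$\frac{dp}{d\chi}=\frac{p\,l^Tw+G(w)+G(\zeta_0e^{-i\chi})}{p-\lambda-b^Tw}. \tag{15}$$

The return map of a scalar periodic equation is increasing. A solution confined to $\mathcal B$ therefore forces a fixed point in $\mathcal B$, on any section $\chi=\text{const}$.

*Second-order drift:* Let $\zeta_0=0$. By (6), the means of $G(w)$ and $(l^Tw)(b^Tw)$ over $\chi$ are $-r^2b^Tl/2$ and $r^2b^Tl/2$. The first-order term of (15) is a function of $p$ times a zero-mean function of $\chi$, so by itself it produces no displacement. Over one turn, $p$ therefore changes by

$$\pi r^2\,b^Tl\,\frac{\lambda}{(p-\lambda)^2}+O(r^3),$$

uniformly on $\mathcal B$. Hence $b^Tl=0$, and (7) applies.

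*Higher-order drift:* Suppose (13) fails. Then $g\ne0$, and $a=a_1+a_2\ne0$ by (8). Choose $\nu_0=re_0$ and $\zeta_0^2=\varepsilon/g-\nu_0^2$. Equation (15) becomes

$$\frac{dp}{d\chi}=\frac{a_2\,pS_\chi+\varepsilon\cos2\chi}{p-\lambda+a_1S},\qquad S=r\cos\chi .$$

For $\varepsilon=0$ every solution is periodic. Indeed $p=p(S)$, where

$$\frac{dp}{dS}=\frac{a_2p}{U},\qquad U(S)=p(S)-\lambda+a_1S,\qquad p(0)=p_0.$$

The variational equation has the integrating factor $UW$, with $W(S)=\exp(-a\int_0^SU^{-1})$. On the section $\chi=\pi/2$, the displacement is thus

$$\frac{\varepsilon}{p_0-\lambda}\int_0^{2\pi}W(r\cos\chi)\cos2\chi\,d\chi+O(\varepsilon^2).$$

The integral equals $\frac\pi4r^2W''(0)+O(r^4)$, and

$$W''(0)=\frac{a}{(p_0-\lambda)^2}\Big(2a_1+a_2+\frac{a_2p_0}{p_0-\lambda}\Big).$$

For large $\lambda$ this has no zero on $\mathcal B$. That is clear if $2a_1+a_2\ne0$. Otherwise $a_2\ne0$, and $0\notin\mathcal B$ applies. Fix such a $\lambda$, then a small $r$, and then a small $\varepsilon\ne0$. The return map has no fixed point in $\mathcal B$, a contradiction. ∎

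## IV. PREVIEW VERSUS SPIN MOMENT

The rate $1/T$ is now shown to be necessary. The command first creates a potential with two equal peaks, and deepens it so slowly that a weak moment cannot move the state between them. One peak is then removed. The planner must choose a peak before it learns which one will remain.

*Proposition 2:* Let $n=e_3$, and suppose that $e_3$ is not a Hess axis.

(a) If $e_3$ is not principal and $\Omega,\beta,\delta$ are as in Proposition 1, there are $c,C>0$ such that

$$c/T\le\mu(T)\le C/T$$

for all sufficiently large $T$.

(b) If $J=\operatorname{diag}(J_1,J_2,J_3)$, so that $J_1\ne J_2$, set $\sigma=\delta\sqrt{|J_1-J_2|/J_3}$. There are absolute constants $c,K>0$ such that, for every $\Omega\in\mathbb R$, $\delta>0$ and $\beta\ge K\sigma$,

$$\frac{c\,J_3\sigma}{T\sqrt{\log(\sigma T)}}\le\mu(T)\le\frac{KJ_3\sigma}{T}$$

for all sufficiently large $T$.

The proof uses the following estimate, established in the Appendix. On the cylinder $x\in\mathbb R/2\pi\mathbb Z$, $|y|\le4$, let

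$$H_1=\tfrac12(y^2-\sin^2x),\qquad H_2=\tfrac12y^2-2(1-\cos x).$$

*Lemma 3:* There are absolute constants $\rho,\eta,c_1,\theta\in(0,\frac1{10})$, with $\theta^2\le\eta/2$, for which the following holds. Let $\gamma>0$ be sufficiently small. Let $\mathcal H$ be sufficiently $C^2$-close to $H_1$ or $H_2$, with all its saddles on the level zero. Let $\xi=(x,y)$ solve

$$\xi'=(\mathcal H_y,\,-\mathcal H_x-\gamma\mathcal H_y)+z(s),\qquad |z|\le\theta\gamma, \tag{16}$$

on $[0,s_1]$, where $1/\gamma\le s_1\le3/\gamma$ and $\mathcal H(\xi(0))\le\eta/2$. Then $\mathcal H\le\eta$ throughout, and:

(i) Either $\xi$ stays within $2\rho$ of a single saddle on $[1/(2\gamma),s_1]$, or $\mathcal H(\xi(s_1))\le-c_1\gamma$.

(ii) If $\mathcal H(\xi(0))\le-c_1\gamma$, then $\mathcal H(\xi(s_1))\le-\eta/2$.

*Proof of Proposition 2:* The upper bound in (a) is part of Proposition 1. In (b) we have $a_1=a_2=0$ and $|g|=|J_1-J_2|/(2J_3)$. Lemma 2 then applies to (14) with the stated $\sigma$ and gives the upper bound.

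For the lower bounds, fix a planner with preview $T$. Let $p_0$ be the initial value of $p$ that it assigns to $q_d\equiv e_3$. We apply Lemma 1 to two relaxed commands that vanish on $[0,T]$. Their relaxed systems will have the form

$$\ddot x=\Phi(t,x)+f,\qquad \dot x(0)=0. \tag{17}$$

*Available forces:* In case (a), both $a_1$ and $g$ are nonzero. With $X=a_1S$ and Lipschitz $\nu$, the relaxed system gives

$$\ddot\phi=X_t+XX_\phi+\operatorname{Re}\big(g(\nu^2+\zeta^2)e^{-2i\phi}\big)+v.$$

Here $X$ is an arbitrary small first harmonic in $\phi$, and $XX_\phi$ is a second harmonic. Any sum $\Phi_1+\Phi_2$ of a first and a second harmonic can therefore be realized causally, provided that $\Phi_2$ and $X=\int_0^t\Phi_1\,dt$ are small. The integral is taken at fixed $\phi$. Put $x=\phi-p_0t$ and $f=v$.

In case (b), take $\nu=0$ and $x=2(\phi-p_0t)$. Measure time, including $T$, in units of $\sqrt2/\sigma$. Every first harmonic in $x$ of amplitude at most one is then available, and $f=4v/\sigma^2$.

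*Artificial friction:* In case (a), let $r_0$ be a small constant. In case (b), let $r_0=e^{-4}(2\Lambda)^{-1/2}$, where $\Lambda=C_0\log T$ and $C_0$ is a large absolute constant. Set $\gamma=1/(e^4r_0T)$, and suppose that the planner achieves

$$|f|\le\tfrac12\theta\gamma r_0^2=\frac{\theta r_0}{2e^4T}. \tag{18}$$

A contradiction for large $T$ proves both lower bounds.

Introduce a time $s$ by $ds/dt=r=r_0e^{\gamma s}$, with $s=0$ at $t=T$. Primes denote $d/ds$. Equation (17) becomes

$$x''+\gamma x'=\Phi/r^2+f/r^2,\qquad |f/r^2|\le\tfrac12\theta\gamma,\qquad |x'(0)|\le\theta. \tag{19}$$

For $0\le s\le4/\gamma$ we have $r_0\le r\le e^4r_0$.

*Two peaks:* Both commands are the same on $[0,s_1]$, where $s_1\in[2/\gamma,3/\gamma]$. In case (a), take $\Phi/r^2=\sin x\cos x$. Then $\xi=(x,x')$ satisfies (16) with $\mathcal H=H_1$.

In case (b), let $k(s)=\sqrt2\sin\Lambda s$, choose $s_1$ with $k(s_1)=0$, and take

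$$\Phi/r^2=(k'+\gamma k)\cos x.$$

In the variables $x$ and $y=x'-k\cos x$, equation (19) is the Hamiltonian system of $\frac12(y+k\cos x)^2$, with $-\gamma y+f/r^2$ added to $y'$. The time average of this Hamiltonian is $H_1+\frac12$.

We use Neishtadt's theorem [15]. For an analytic Hamiltonian periodic in $\Lambda s$, it provides a periodic canonical change of variables, $O(1/\Lambda)$-close to the identity, after which the Hamiltonian is autonomous up to $O(e^{-c\Lambda})$. The autonomous part is $O(1/\Lambda)$-close to the average. These estimates hold on a complex neighborhood of the compact domain, and hence with derivatives.

Each averaging step is generated by the zero-mean primitive of the oscillating part. It therefore preserves the symmetry $(x,\Lambda s)\mapsto(x+\pi,\Lambda s+\pi)$ of our Hamiltonian. The autonomous part $\mathcal H$ is thus $\pi$-periodic in $x$. Its two saddles have the same value, which we normalize to zero.

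In the new variables $\xi$, equation (16) holds with

$$|z|\le\tfrac12\theta\gamma+O(\gamma/\Lambda)+O(e^{-c\Lambda})\le\theta\gamma,$$

once $cC_0\ge2$ and $T$ is large.

In both cases $\mathcal H(\xi(0))\le\eta/2$. The interval $1/\gamma\le s\le s_1$ lasts at least $T$ in the time $t$. Thus $\xi(1/\gamma)$ is the same for both commands. It is farther than $2\rho$ from at least one of the two saddles.

*One peak:* There is one command for each saddle, defined as follows. Let $(x_*,y_*)$ be the values of $(x,x')$ corresponding to that saddle at time $s_1$. Let $\bar x$ solve

$$\bar x''+\gamma\bar x'=0,\qquad \bar x(s_1)=x_*,\qquad \bar x'(s_1)=y_*.$$

On $[s_1,s_1+1/\gamma]$ take $\Phi/r^2=2\sin(x-\bar x)$. With $\tilde x=x-\bar x$, the pair $(\tilde x,\tilde x')$ satisfies (16) for $H_2$.

At time $s_1$, regard $\mathcal H$ as a function of $(\tilde x,\tilde x')$. Its value and gradient vanish at the origin. It equals $H_1$ in case (a), and is $O(1/\Lambda)$-close to $H_1$ in $C^2$ in case (b). Since $\frac12\sin^2\tilde x\le1-\cos\tilde x$, for large $T$ we get

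$$\mathcal H\ge\tfrac38\tilde x'^2-\tfrac32(1-\cos\tilde x)=\tfrac34H_2. \tag{20}$$

From now on, follow a command whose saddle is farther than $2\rho$ from $\xi(1/\gamma)$. By Lemma 3(i), at time $s_1$ either $\mathcal H\le-c_1\gamma$, or the state is near the other saddle, where $H_2\le-1$. By (20), $H_2\le-c_1\gamma$ in both cases. Lemma 3(ii) then gives $H_2\le-\eta/2$ at time $s_1+1/\gamma$.

*Loss of the spin:* Now freeze $r$, which removes the friction from (19). Keep $\Phi/r^2=2\sin(x-\bar x)$, and continue $\bar x$ with

$$\bar x''=\alpha,\qquad |\alpha|=\frac{\eta}{16\pi},$$

for an $s$-interval of length $\eta/(12\gamma)$. In case (a), give $\alpha$ the sign of $p_0$. Afterwards set $\Phi=0$.

While $H_2<0$, a lift of $\tilde x$ stays in $(0,2\pi)$ and $|\tilde x'|<3$. The quantity $H_2+\alpha\tilde x$ then changes at a rate of at most $3\theta\gamma$. Hence

$$H_2\le-\eta/2+\eta/8+\theta\eta/4<0$$

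throughout, and the state is carried along with the well. At the end of the interval,

$$|\dot x|\ge r_0\Big(\frac{|\alpha|\eta}{12\gamma}-4\Big)\ge c\,r_0^2T-4r_0 .$$

This tends to infinity with $T$, which contradicts $p\in\mathcal B$.

*Admissibility:* It remains to check that the forces used are available. In case (b) their amplitude is at most $2\Lambda e^8r_0^2=1$.

In case (a), $\Phi_2=O(r_0^2)$. The first harmonic, when present, is $2r^2\sin(\phi-\psi)$ with $\psi=p_0t+\bar x$. Here $|\dot\psi|\ge\min_{\mathcal B}|p|>0$, and $r^2/\dot\psi$ is monotone on each of the last two stages. Integration by parts gives $\int_0^t\Phi_1\,dt=O(r_0^2)$, uniformly in $t$, $T$ and $p_0\in\mathcal B$. A small $r_0$, independent of $T$ and of the planner, therefore suffices. ∎

## V. CONCLUSIONS

For slow commands, the nonplanar bodies that can point exactly and keep their spin in a band with two moments have been determined. When the weak axis is the pointing axis, unlimited preview removes the need for a third moment for every inertia. Preview $T$ reduces that moment to $O(1/T)$. This order is optimal for a pointing axis that is neither principal nor a Hess axis.

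The results concern planning with an exact model. Acquisition from an arbitrary initial state and disturbance rejection are not treated. Commands are limited in speed only, and the lower bounds use commands with large accelerations. The factor $\sqrt{\log T}$ for a principal axis, and the exact rate for Hess axes in Proposition 1(b), remain open.

## APPENDIX

*Identities (6):* The form $F$ is traceless, because $\sum_iJe_i\times e_i=0$ for symmetric $J$. If $\kappa=0$, its restriction to $e_3^\perp$ is also traceless, and

$$G(w)=F(w)/j-(b^Tw)(l^Tw). \tag{A1}$$

This gives the first identity. Since $\partial_\phi w=-e_3\times w$, the left side of the second identity, multiplied by $j$, equals

$$n^T\big[J(e_3\times w)+Je_3\times w+Jw\times e_3\big]. \tag{A2}$$

Now $J=(\operatorname{tr}E)I-E$ and $J(e_3\times w)=Ee_3\times w+e_3\times Ew$. The bracket therefore equals $2e_3\times Ew$.

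*Hess axes:* In this paragraph the indices refer to principal axes. Then

$$F=n_1(J_2-J_3)\omega_2\omega_3+n_2(J_3-J_1)\omega_3\omega_1+n_3(J_1-J_2)\omega_1\omega_2. \tag{A3}$$

A ternary quadratic form that vanishes on a plane is degenerate. For distinct moments this forces one component of $n$ to vanish, say $n_2$. The Hess condition is then

$$J_1(J_2-J_3)n_1^2=J_3(J_1-J_2)n_3^2. \tag{A4}$$

It has nonzero solutions exactly when $J_2$ is the intermediate moment. In that case $F$ is a nonzero multiple of $\omega_2\,n^TJ\omega$.

If $J_1=J_2\ne J_3$, then $F$ is a multiple of $\omega_3(n_1\omega_2-n_2\omega_1)$. It vanishes on $n^TJ\omega=0$ only when $n_1=n_2=0$.

*Proof of Lemma 3:* The constants are chosen in the order $\rho,\eta,\theta$, and then $\gamma$ is taken small. The constants $c,C$ may depend on $\rho$, but not on the later choices.

Near a saddle, let $\xi_+,\xi_-$ be linear unstable and stable coordinates, and let $d$ be the distance to the saddle. For small $\rho$, the function $\Xi=|\xi_+|-|\xi_-|$ satisfies

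$$\Xi'\ge cd-C\theta\gamma \tag{A5}$$

almost everywhere in the $2\rho$-ball. Also $\mathcal H'\le-\gamma\mathcal H_y^2+\theta\gamma|\nabla\mathcal H|$, and $|\nabla\mathcal H|\le Cd$ in that ball. For small $\eta$, we have $|\mathcal H_y|\ge c$ on the part of the band $|\mathcal H|\le\eta$ outside the $\rho$-balls.

Cut off $\Xi$ between the radii $\rho$ and $2\rho$, and consider $\mathcal H-C'\theta\gamma\,\Xi$ with $C'$ large. Its derivative is at most $C\theta^2\gamma^2$ inside the $\rho$-balls. For small $\theta$, it is at most $-c\gamma$ in the rest of the band. Since $s_1\le3/\gamma$, every interval $[s,\bar s]$ spent in the band satisfies

$$\mathcal H(\bar s)-\mathcal H(s)\le C\theta\gamma-c\gamma\,\tau, \tag{A6}$$

where $\tau$ is the time spent outside the $\rho$-balls. Two facts follow.

First, once $\mathcal H\le m$ for some $m\in[-\eta,\eta/2]$, it remains at most $m+C\theta\gamma$. In particular $\mathcal H\le\eta$ throughout.

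Second, with $m_0=\sqrt\theta\,\gamma$, the solution cannot stay in $m_0\le|\mathcal H|\le\eta$ for a time $1/(4\gamma)$. To see this, consider such a stay and let $m=2^km_0\le\eta$. Let $I_m$ run from the first to the last time at which $m\le|\mathcal H|\le2m$. By (A6), $m/2\le|\mathcal H|\le3m$ on $I_m$.

On $I_m$ we thus have $d\ge c\sqrt m$, which is much larger than $\theta\gamma$. Then (A5) gives $\Xi'\ge c(|\Xi|+\sqrt m)$, so a visit to a $2\rho$-ball lasts at most $C\log(1/m)$. The speed is bounded, so by (A6) $\mathcal H$ drops by at least $c\gamma$ on each subinterval of $I_m$ of length $C\log(1/m)$. Consequently

$$\sum_m|I_m|\le C\sum_m\Big(1+\frac m\gamma\Big)\log\frac1m\le C\log^2\frac1{m_0}+\frac{C\eta}{\gamma}\log\frac1\eta<\frac1{4\gamma},$$

for small $\eta$ and then small $\gamma$.

For (i), the two facts give $\mathcal H\le2m_0$ after time $1/(4\gamma)$. Suppose the state is outside the $2\rho$-balls at some $s\ge1/(2\gamma)$. It was then outside the $\rho$-balls during a preceding interval of fixed length. Either $\mathcal H<-\eta$ somewhere in that interval, or (A6) gives $\mathcal H(s)\le-2c_1\gamma$, with $c_1$ independent of small $\theta$. In both cases the first fact gives $\mathcal H(s_1)\le-c_1\gamma$. If there is no such $s$, the state stays in a single ball, since the balls are disjoint. We take the same $c_1$ for $H_1$ and $H_2$.

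For (ii), the first fact keeps $\mathcal H\le-m_0$. By the second, $\mathcal H$ falls to $-\eta$ or below. It then remains below $-\eta/2$. ∎

## REFERENCES

[1] M. Ramp and E. Papadopoulos, "Attitude and angular velocity tracking for a rigid body using geometric methods on the two-sphere," *Proc. European Control Conference*, 2015. arXiv:1706.05553.

[2] M. Ramp and E. Papadopoulos, "Attitude and angular velocity tracking for a rigid body using geometric methods on the two-sphere (stability proof)," arXiv:1811.03951, 2018.

[3] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Automat. Control*, vol. 29, 1984, pp. 321–331.

[4] C. I. Byrnes and A. Isidori, "On the attitude stabilization of rigid spacecraft," *Automatica*, vol. 27, 1991, pp. 87–95.

[5] P. Tsiotras and J. M. Longuski, "Spin-axis stabilization of symmetric spacecraft with two control torques," *Systems & Control Letters*, vol. 23, 1994, pp. 395–402.

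[6] F. Bullo, R. M. Murray, and A. Sarti, "Control on the sphere and reduced attitude stabilization," *Proc. IFAC Symp. Nonlinear Control Systems*, 1995, pp. 495–501.

[7] S. Martínez, J. Cortés, and F. Bullo, "Analysis and design of oscillatory control systems," *IEEE Trans. Automat. Control*, vol. 48, 2003, pp. 1164–1177.

[8] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Automat. Control*, vol. 41, 1996, pp. 930–942.

[9] Q. Zou and S. Devasia, "Precision preview-based stable-inversion for nonlinear nonminimum-phase systems: The VTOL example," *Automatica*, vol. 43, 2007, pp. 117–127.

[10] J. N. Mather, "Action minimizing invariant measures for positive definite Lagrangian systems," *Math. Z.*, vol. 207, 1991, pp. 169–207.

[11] W. E, K. Khanin, A. Mazel, and Ya. Sinai, "Invariant measures for Burgers equation with stochastic forcing," *Ann. of Math.*, vol. 151, 2000, pp. 877–960.

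[12] S. V. Bolotin and V. V. Kozlov, "Calculus of variations in the large, existence of trajectories in a domain with boundary, and Whitney's inverted pendulum problem," *Izv. Math.*, vol. 79, 2015, pp. 894–901.

[13] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974, pp. 324–353.

[14] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006.

[15] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984, pp. 133–139.

[16] W. Hess, "Ueber die Euler'schen Bewegungsgleichungen und über eine neue particuläre Lösung des Problems der Bewegung eines starren Körpers um einen festen Punkt," *Math. Ann.*, vol. 37, 1890, pp. 153–181.
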